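# Exact Conservative Predictions of Classifier Failures from the Prior Probability of a Test Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assessor who cannot justify a complete prior for a classifier may still be able to state the prior probability of its test record. For Bernoulli trials, Salako showed that this one number gives sharp bounds on the posterior probability of the next failure, attained by single-point priors. We extend this theorem to finitely many outcome types whose probabilities depend on one of $S$ observable contexts, a model that includes Markov chains of every finite order. We find the worst expected loss on the next demand, and the exact least and greatest posterior probabilities of every finite sequence of future outcomes. A single-point prior always gives the least. One also gives the greatest, except when the stated probability lies in one of at most $S$ intervals, and $S$ intervals can occur. For Bernoulli trials, we also find the exact worst-case probability of at least $j$ failures in $n$ demands, with a necessary and sufficient condition for Salako's prior to remain conservative.

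**Keywords:** reliability assessment, classification, conservative Bayesian inference, Markov dependence, marginal likelihood

## 1 Introduction

Classifiers used in safety or security applications are judged by how they will behave after testing ends. An assessor may need the expected loss on the next demand, the chance of a mission with no false negative, or the risk of exceeding a failure budget. Bayesian answers depend on a prior distribution, which is seldom known in full. *Conservative Bayesian inference* (CBI) reports the worst answer over all priors that agree with what the assessor can justify.

Salako [17] studied an assessor who specifies only the prior probability $\mu$ of the test record $w$. Suppose that $w$ has $k\ge1$ failures and $r\ge1$ successes, from Bernoulli trials with unknown failure probability $U$. Let $u_*\le u^*$ be the solutions of $u^k(1-u)^r=\mu$ in $[0,1]$. Propositions 1 and 2 and Corollary 1 of [17] give

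$$u_*\le \mathbb E[U\mid w]\le u^*,\qquad (1-u^*)^n\le \mathbb E[(1-U)^n\mid w]\le 1-u_*. \tag{1}$$

Single-point priors attain the first three bounds. The fourth does not decrease with $n$. The analysis does not use the types of the observed failures, and it leaves processes other than Bernoulli trials as an open problem.

Keeping the same constraint on the prior, we make the following contributions:

1. For finitely many outcomes and $S$ observable contexts, we find all possible next-demand predictions and the exact worst expected loss (Proposition 1);
2. In the same model, we find the exact least and greatest probabilities of every finite future sequence. We show that single-point priors fail on at most $S$ intervals of $\mu$, and that this number is best possible (Propositions 2 and 3);
3. For Bernoulli trials, we find the worst case for every upper tail of the future failure count, and the exact threshold beyond which the prior at $u^*$ can be optimistic (Proposition 4 and Corollary 1);
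4. We replace the last bound in (1) by the sharp one, which is of order $n^{-k}$ for a fixed record and a fixed $\mu$ below the maximum likelihood (Corollary 2);
5. For Bernoulli trials, we characterise by one inequality all possible joint predictions for any odd number of future demands (Proposition 5).

Section 2 reviews related work and section 3 sets out the model. Section 4 treats dependent outcomes, and section 5 treats failure counts. Section 6 concludes, and the proofs follow in the appendices.

## 2 Critical Context and Related Work

CBI originates with Bishop et al. [2]. Work since [17] covers correlated executions [20], separate false-positive (FP) and false-negative (FN) records [19], and continually learning software [11]. These papers constrain the prior probabilities of regions of the parameter space, which is a different kind of information from $\mu$. We know of no sharpening of (1) under its own constraint. Given only that the posterior mean is $\bar u$, the probability of $n$ successes can lie anywhere in $[(1-\bar u)^n,1-\bar u]$ [14]. So a sharpening must use more than the posterior mean.

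Our problems are moment problems. It is known that two support points suffice under one moment constraint, and that the optimum is a concave envelope [1, 10]. Salako and Muhammad [18] give further support reductions and fixed-point characterisations, with an application to two-state Markov chains. What we add is the location of the support points, explicit optimal values, and a determination of when the second point is needed.

Several of our tools are borrowed. Lemma 1 rests on the harmonic mean identity [12]. A Gaussian counterpart of the first part of Proposition 1 appears in Jiang and Zhang [7], and its second part uses the Kullback–Leibler duality of Honda and Takemura [6], which is closely related to empirical likelihood [13]. Proposition 2(b) uses the logarithmic convexity behind geometric programming [4]. The zero count in Proposition 3 is the variation-diminishing property of the Cauchy kernel [8]. Proposition 5 applies the Markov–Krein argument [9].

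## 3 A Statistical Model of Dependent Classification

Each demand has an outcome in a finite set $\mathcal A$, with $|\mathcal A|\ge2$; for example, $\{\text{correct},\text{FP},\text{FN}\}$. Each demand also has one of $S$ *contexts*, given by a known function of the sequence of earlier outcomes. In context $s$, outcome $a$ has conditional probability $p_{sa}$. The unknown array $p$ lies in the set $\Theta$ of arrays whose $S$ rows are probability vectors.

With $S=1$, the outcomes are independent and identically distributed (i.i.d.) given $p$. Taking the most recent outcomes as the context gives a Markov chain of any finite order, with separate contexts for the first few demands. Contexts may also follow a fixed schedule of operating modes. Priors are arbitrary distributions on $\Theta$, so the rows may be dependent.

Let the non-empty test record $w$ contain outcome $a$ in context $s$ exactly $K_{sa}$ times. For a non-negative array $x$, write $x_s=\sum_a x_{sa}$ and $p^x=\prod_{s,a}p_{sa}^{x_{sa}}$, where $0^0=1$. The weighted AM–GM inequality gives

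$$M(x):=\max_{p\in\Theta}p^x=\prod_{x_{sa}>0}(x_{sa}/x_s)^{x_{sa}}. \tag{2}$$

The maximum is attained by normalising the non-zero rows of $x$, the other rows being arbitrary.

The likelihood is $g(p)=p^K$, and its maximum is $\hat g=M(K)$. Throughout, $0<\mu<\hat g$, and

$$\mathcal D_\mu=\{F:\mathbb E_F[g]\ge\mu\},\qquad R_\mu=\{p\in\Theta:g(p)\ge\mu\}.$$

The next lemma shows that using "$=\mu$", as in [17], gives the same posteriors. We take $1/0=\infty$.

**Lemma 1.** *A distribution $\pi$ on $\Theta$ is the posterior of some $F\in\mathcal D_\mu$ if and only if $\mathbb E_\pi[1/g]\le1/\mu$. In that case, $F$ can be chosen with $\mathbb E_F[g]=\mu$.*

*Proof.* If $d\pi=g\,dF/\mathbb E_F[g]$, then $\mathbb E_\pi[1/g]=F(g>0)/\mathbb E_F[g]\le1/\mu$. Conversely, the measure $(\mu/g)\,d\pi$ has mass at most 1. Put the missing mass at a point where $g=0$. ■

We call such a $\pi$ *feasible*. By Jensen's inequality, every feasible $\pi$ satisfies

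$$\mathbb E_\pi[\log g]\ge\log\mu. \tag{3}$$

## 4 Conservative Assessment with Dependent Outcomes

### 4.1 Loss on the Next Demand

Let outcome $a$ incur loss $l_a\ge0$, and let $l_{\max}=\max_a l_a$.

**Proposition 1.** *The posterior means of $p$, as $F$ ranges over $\mathcal D_\mu$, form exactly the set $R_\mu$. Suppose the next demand has context $s$, with $K_s\ge1$, and incurs the random loss $L$. Put $q_a=K_{sa}/K_s$, and consider*

$$\underset{F\in\mathcal D_\mu}{\textit{maximise}}\quad\mathbb E[L\mid w].$$

**Solution:** By appendix A, a single-point prior attains the maximum, which is

$$\min_{t\ge l_{\max}}\Big\{t-(\mu/\hat g)^{1/K_s}\prod_{q_a>0}(t-l_a)^{q_a}\Big\}. \tag{4}$$

■

For Bernoulli trials $R_\mu=[u_*,u^*]$, so this contains both propositions of [17].

Using the failure types can lower the bound considerably. Take 1000 i.i.d. demands with 100 FPs and no FN. Let the FP and FN losses be $0.01$ and $1$, and let $\mu/\hat g=e^{-3}$. The bound on expected loss in [17] is $u^*$, which is at least $0.1$. Setting $t=1$ in (4) gives $1-e^{-0.003}(0.99)^{0.1}<0.004$.

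### 4.2 Sequences of Future Demands

Let $v$ be a non-empty finite continuation of $w$, containing outcome $a$ in context $s$ exactly $m_{sa}$ times. With $h(p)=p^m$, its posterior probability is $P(v\mid w)=\mathbb E_\pi[h]$. A failure-free run is one example.

**Proposition 2.** *For a set $E$ of continuations of a common length, consider*

$$\underset{F\in\mathcal D_\mu}{\textit{minimise}}\quad P(E\mid w)$$

*in either of two cases: (a) $E=\{v\}$; (b) each context has an outcome that no continuation in $E$ produces in that context.*

**Solution:** Appendix B shows that a single-point prior attains the minimum in both cases. In case (a), the minimum is $0$ if $K_{sa}=0<m_{sa}$ for some $s,a$. Otherwise it is

$$\max_{0<\lambda\le\lambda_0}\left(\frac{\mu}{M(K-\lambda m)}\right)^{1/\lambda},\qquad\lambda_0=\min_{m_{sa}>0}\frac{K_{sa}}{m_{sa}}. \tag{5}$$

In case (b), it is the minimum over $p\in R_\mu$ of the probability that $p$ gives to $E$. ■

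Case (b) covers every requirement that forbids FNs, such as "no FN and at most $j$ FPs in $n$ demands".

The greatest probability behaves differently. For $\lambda>0$, let $p(\lambda)$ be the array $K+\lambda m$ with its rows normalised; rows that vanish are replaced by fixed probability vectors. Define $p(0)$ and $p(\infty)$ as limits. Omitting terms with zero numerator, put

$$\psi(\lambda)=\sum_s\Big(\frac{K_sm_s}{K_s+\lambda m_s}-\sum_a\frac{K_{sa}m_{sa}}{K_{sa}+\lambda m_{sa}}\Big).$$

**Proposition 3.** *For any continuation $v$, consider*

$$\underset{F\in\mathcal D_\mu}{\textit{maximise}}\quad P(v\mid w).$$

**Solution:** By appendices C and D, the maximum is the value at $1/\mu$ of the least non-decreasing concave function on $[1/\hat g,\infty)$ lying above the curve

$$\lambda\longmapsto\big(1/g(p(\lambda)),\ h(p(\lambda))\big),\qquad0\le\lambda<\infty.$$

There are at most $S$ disjoint bounded open intervals, called *windows*, which depend only on $K$ and $m$ and have these properties:

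1. If $1/\mu$ lies in no window, the single-point prior at $p(\lambda)$ is optimal. Here $\lambda$ solves $g(p(\lambda))=\mu$, or $\lambda=\infty$ if there is no solution.
2. If $1/\mu$ lies in a window $(c_1,c_2)$, no single-point prior is optimal. An optimal prior is supported on the two points $p(\lambda_i)$ with $g(p(\lambda_i))=1/c_i$. Its weights are fixed by $\mathbb E_F[g]=\mu$.
3. There are no windows if and only if $(1-\lambda)\psi(\lambda)\le1$ for all $\lambda\in(0,1)$.

For every $S$, some two-outcome model, record and continuation have exactly $S$ windows. ■

So an i.i.d. classifier has at most one window, whatever the number of outcome types and the length of $v$.

## 5 Conservative Assessment of Failure Counts

We now return to Bernoulli trials, with $k\ge0$ failures and $r\ge1$ successes. Put $N=k+r$ and $g(u)=u^k(1-u)^r$, and let $u^*$ solve $g(u)=\mu$ in $(k/N,1)$. Let $Y_n$ count the failures in the next $n$ demands. For $1\le j\le n$, define

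$$T(u)=\sum_{i=j}^n\binom ni u^i(1-u)^{n-i},\qquad\kappa(u)=j\binom nj\frac{u^{j+k}(1-u)^{n-j+r+1}}{Nu-k}.$$

**Proposition 4.** *For Bernoulli trials with $k\ge0$, $r\ge1$ and $1\le j\le n$, consider*

$$\underset{F\in\mathcal D_\mu}{\textit{maximise}}\quad P(Y_n\ge j\mid w).$$

**Solution:** Appendix E shows that the maximum equals $T(u^*)$ for every $\mu$ if and only if

$$Nj-nk-r\le2\sqrt{kr(N+n)}. \tag{6}$$

Suppose (6) fails. Let $z_-<z_+$ be the roots of $(N+n)z^2-(Nj-nk-r)z+kr$, and put $u_\pm=(k+z_\pm)/N$. There is a unique pair $u_1\in(k/N,u_-]$, $u_2\in[u_+,1)$ with

$$\kappa(u_1)=\kappa(u_2)=\frac{T(u_2)-T(u_1)}{1/g(u_2)-1/g(u_1)}. \tag{7}$$

(When $k=0$, take $u_1=0$ instead and omit the first equation.) If $u^*\notin(u_1,u_2)$, the maximum is $T(u^*)$. Otherwise it is

$$\frac{\omega\,g(u_1)T(u_1)+(1-\omega)\,g(u_2)T(u_2)}{\mu}>T(u^*),\qquad\omega=\frac{\mu-g(u_2)}{g(u_1)-g(u_2)},$$

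attained by the prior with masses $\omega$ at $u_1$ and $1-\omega$ at $u_2$. ■

An assessor who treats $u^*$ as the failure probability can therefore understate risk. Take $k=0$, $r=n=100$, $j=5$ and $\mu=1/2$. Then $T(u^*)\approx0.0007$. But the prior on $\{0,0.025\}$ with $\mathbb E_F[g]=1/2$ gives a posterior probability of about $0.009$.

Every non-decreasing function of $Y_n$ is a constant plus a non-negative combination of the indicators of $\{Y_n\ge j\}$. Since (6) is most restrictive at $j=n$, we obtain the exact horizon over which $u^*$ is safe to use.

**Corollary 1.** *In the setting of Proposition 4, the single-point prior at $u^*$ maximises $\mathbb E[\phi(Y_n)\mid w]$ for every non-decreasing $\phi$ and every $\mu$ if and only if*

$$r(n-1)^2\le4k(N+n).$$

For $k\ge1$, exchanging successes with failures gives the maxima of the lower tails too. In particular, it gives the sharp form of the last bound in (1).

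**Corollary 2.** *For Bernoulli trials with $k,r\ge1$, let $W_n$ be the maximum of $\mathbb E[(1-U)^n\mid w]$ over $\mathcal D_\mu$. It is given by Proposition 4 with $k$ and $r$ exchanged and $j=n$. It equals $(1-u_*)^n$ for every $\mu$ if and only if $k(n-1)^2\le4r(N+n)$. For fixed $k,r$ and $\mu$,*

$$W_n\sim\Big(\frac1\mu-\frac1{\hat g}\Big)\Big(\frac{k}{en}\Big)^k\qquad(n\to\infty).$$

Appendix E proves the asymptotic formula.

Finally, we describe all the possible predictions at once. Given a distribution $\nu$ on $[0,1]$ and $d\ge1$, let $\nu_d$ be the unique distribution on at most $d$ points with the same first $2d-1$ moments. If $\nu$ has at most $d$ support points, then $\nu_d=\nu$. Otherwise $\nu_d$ is the Gauss quadrature rule of $\nu$, which has positive weights at $d$ distinct nodes in $(0,1)$ [5].

**Proposition 5.** *Consider the law of $2d-1$ Bernoulli trials whose failure probability has distribution $\nu$. Decide whether it is the posterior law of the next $2d-1$ outcomes for some $F\in\mathcal D_\mu$.*

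**Solution:** By appendix F, it is if and only if $\mathbb E_{\nu_d}[1/g]\le1/\mu$. ■

For $d=1$, the distribution $\nu_1$ is concentrated at the mean, and the condition is the first half of (1). Laws over an even number of demands are the marginals of those over one more demand.

## 6 Conclusions

The prior probability of a test record yields exact bounds well beyond the next Bernoulli trial. With finitely many outcomes and observable contexts, single-point priors give the worst next-demand loss and the least probability of any future sequence. For the greatest probability of a sequence, and for Bernoulli failure budgets, a second point is needed precisely in the windows we have described.

Only a lower bound on the probability of the record is required, and a classical argument of Ville [21] and Robbins [15] supplies one. Before testing, fix $\alpha\in(0,1)$ and a reference prior $F_0$ that gives every record positive probability. Use $\mu=\alpha P_{F_0}(w)$. For any prior $F$, the records at which $P_F(w)<\alpha P_{F_0}(w)$ first holds are disjoint events, so their total $P_F$-probability is at most $\alpha$. Hence, with $P_F$-probability at least $1-\alpha$, the posterior of $F$ obeys our bounds at every stage of testing.

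Some limits remain. Section 5 concerns Bernoulli trials only, and we have no comparable formula for failure counts under Markov dependence. Hidden contexts are not covered. If the assessor also knows that a chain starts in its stationary distribution, the bounds of section 4 hold but need not be attained.

## 7 Appendices

### A. Proof of Proposition 1

Let $\pi$ be feasible. Concavity of $\log g$ and (3) give $g(\mathbb E_\pi[p])\ge\mu$. Conversely, the single-point prior at any $p\in R_\mu$ belongs to $\mathcal D_\mu$.

Write $p_a=p_{sa}$ and $\beta=(\mu/\hat g)^{1/K_s}<1$. Maximising $g$ over the other rows shows that the possible rows $s$ are those with $\prod_{q_a>0}(p_a/q_a)^{q_a}\ge\beta$. Put $G(t)=\prod_{q_a>0}(t-l_a)^{q_a}$. For $t\ge l_{\max}$, AM–GM gives

$$t-\sum_ap_al_a\ \ge\ \sum_{q_a>0}q_a\,\frac{p_a(t-l_a)}{q_a}\ \ge\ \beta G(t).$$

So the expected loss is at most $\varphi(t)=t-\beta G(t)$. Since $\varphi(t)\ge(1-\beta)t$, the function $\varphi$ has a minimiser $t$.

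If $G(t)>0$, set $p_a=\beta G(t)q_a/(t-l_a)$ for $q_a>0$. The unassigned mass is $\varphi'(t)\ge0$, and it vanishes unless $t=l_{\max}$. Assign it to an outcome with loss $l_{\max}$. The resulting row satisfies the constraint and has expected loss $\varphi(t)$.

If $G(t)=0$, then $t=l_{\max}$, and $q$ gives some mass $\rho>0$ to outcomes with that loss. If $\rho<1$, the right derivative of $\varphi$ at $t$ is $-\infty$, contradicting minimality. So $\rho=1$, and the row $q$ has expected loss $l_{\max}=\varphi(t)$. ■

### B. Proof of Proposition 2

(a) If $K_{sa}=0<m_{sa}$, some maximiser of $g$ has $p_{sa}=0$, and so $h=0$.

Otherwise, let $0<\lambda\le\lambda_0$. Then $g=h^\lambda p^{K-\lambda m}\le h^\lambda M(K-\lambda m)$. For feasible $\pi$, Jensen's inequality and (3) give

$$\lambda\log\mathbb E_\pi[h]\ \ge\ \lambda\,\mathbb E_\pi[\log h]\ \ge\ \log\mu-\log M(K-\lambda m).$$

A single-point prior at $p$ gives equality if $p$ maximises $p^{K-\lambda m}$ and $g(p)=\mu$. It remains to find such a pair $(\lambda,p)$.

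For $0\le\lambda<\lambda_0$, normalise the rows of $K-\lambda m$, holding fixed any row with $K_s=0$. By (2), this is a continuous path of maximisers, starting where $g=\hat g$. It extends continuously to $\lambda_0$, because a row that vanishes at $\lambda_0$ has a constant normalisation before then.

Choose $s,a$ with $K_{sa}=\lambda_0m_{sa}>0$. If row $s$ of $K-\lambda_0m$ is non-zero, the path ends with $p_{sa}=0$. If that row is zero, keep $\lambda=\lambda_0$ and extend the path by moving row $s$ to a vector with $p_{sa}=0$. All points on this extension are still maximisers. Either way, the path ends where $g=0$. So it passes through a point with $g=\mu$, and $\lambda>0$ there because $\mu<\hat g$.

(b) For feasible $\pi$, put $\bar p_{sa}=\exp\mathbb E_\pi[\log p_{sa}]$, with $e^{-\infty}=0$. By Jensen's inequality, the rows of $\bar p$ sum to at most 1, and $\bar p^{\,m}\le\mathbb E_\pi[p^m]$ for the count array $m$ of each continuation in $E$. By (3), $\bar p^{\,K}\ge\mu$.

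In each row, add the missing mass to an outcome that $E$ does not use in that context. This changes none of the values $\bar p^{\,m}$ and does not decrease $\bar p^{\,K}$. We obtain a point of $R_\mu$ that gives $E$ no more probability than $\pi$ does. The minimum is attained because $R_\mu$ is compact. ■

### C. Concave Envelopes

The following is a form of the standard envelope argument [10]. For continuous $h:\Theta\to[0,1]$, put $c_0=1/\hat g$ and

$$H(c)=\max\{h(p):g(p)\ge1/c\},\qquad c\ge c_0.$$

Let $\hat H$ be the least concave majorant of $H$. The *windows* are the components of $\{\hat H>H\}$.

**Lemma 2.** *Suppose $H$ is continuous on $[c_0,\infty)$, is $C^1$ on $(c_0,\infty)$, and is $C^2$ there except possibly at one point. Then:*

1. *Each window is a bounded open interval, on which $\hat H$ is the chord of $H$. The chord is tangent to $H$ at each endpoint other than $c_0$.*
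2. *Each component of $\{H''>0\}$ lies in a window, and each window contains such a component.*
3. *The maximum of $\mathbb E_\pi[h]$ over feasible $\pi$ is $\hat H(1/\mu)$. A single-point prior attains it exactly when $1/\mu$ lies in no window.*

*Proof.* The function $\hat H$ is concave and bounded, hence non-decreasing. For each $\varepsilon>0$, some line through $(c_0,H(c_0)+\varepsilon)$ lies above $H$. So $\hat H$ is continuous, with $\hat H(c_0)=H(c_0)$.

Near any point of a window, $\hat H$ is affine, since otherwise a short chord would give a smaller concave majorant. On an unbounded window it would be constant and equal to $H$ at the left endpoint. This is impossible because $H$ is non-decreasing. At an endpoint other than $c_0$, contact gives $\hat H'_-\le H'\le\hat H'_+$, and concavity forces equality. This proves 1.

Where $H=\hat H$ and $c>c_0$, a supporting line touches $H$ from above, so $H''>0$ is impossible. If a window contained no point with $H''>0$, then $H$ would be concave on it and would not lie below its chord. This proves 2.

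For feasible $\pi$,

$$\mathbb E_\pi[h]\le\mathbb E_\pi[\hat H(1/g)]\le\hat H(\mathbb E_\pi[1/g])\le\hat H(1/\mu).$$

The best single-point prior gives $H(1/\mu)$. If $1/\mu=\theta c_1+(1-\theta)c_2$ lies in a window $(c_1,c_2)$, give posterior weights $\theta$ and $1-\theta$ to points attaining $H(c_1)$ and $H(c_2)$. This posterior is feasible and attains $\hat H(1/\mu)$. ■

If these two points have likelihoods exactly $1/c_1$ and $1/c_2$, the prior constructed in Lemma 1 has no other support point.

### D. Proof of Proposition 3

*The curve.* For $\lambda>0$, put $A(\lambda)=\log g(p(\lambda))$ and $B(\lambda)=\log h(p(\lambda))$. Omitting terms with zero numerator,

$$B'(\lambda)=\sum_s\Big(\sum_a\frac{m_{sa}^2}{K_{sa}+\lambda m_{sa}}-\frac{m_s^2}{K_s+\lambda m_s}\Big)=\frac{\psi(\lambda)}{\lambda}.$$

Also $A'+\lambda B'=\sum_s(K_s+\lambda m_s)\sum_ap'_{sa}(\lambda)=0$, so $A'=-\psi$.

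By Cauchy–Schwarz, each bracket in $B'$ is non-negative. For $m_s>0$, it vanishes exactly when row $s$ of $K$ is a multiple of row $s$ of $m$. If all brackets vanish, $p(\lambda)$ is constant and maximises both $g$ and $h$. There are then no windows, and the assertions hold.

Otherwise $\psi>0$, so $c(\lambda)=1/g(p(\lambda))$ increases strictly from $c_0$ to some $c_\infty\le\infty$. By (2), $p(\lambda)$ maximises $gh^\lambda$. Therefore $H(c(\lambda))=h(p(\lambda))$ for $\lambda>0$. Since $h(p(0))\le H(c_0)\le h(p(\lambda))$, this also holds at $\lambda=0$. For $c\ge c_\infty$, we have $H(c)=h(p(\infty))=M(m)$. Differentiating,

$$H'(c(\lambda))=\frac{e^{A(\lambda)+B(\lambda)}}{\lambda},\qquad\frac{d\log H'(c(\lambda))}{d\log\lambda}=(1-\lambda)\psi(\lambda)-1. \tag{8}$$

The slope tends to $0$ as $\lambda\to\infty$, so $H$ is also $C^1$ at a finite $c_\infty$. By (8), $H''>0$ exactly where $(1-\lambda)\psi(\lambda)>1$, which requires $\lambda<1$. Lemma 2 now gives the value of the maximum and properties 1–3.

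*At most $S$ windows.* Substitute $\lambda=x/(1+x)$, with $x>0$. The last expression in (8) becomes

$$f(x)=-1+\sum_s\frac{K_sm_s}{K_s+(K_s+m_s)x}-\sum_{s,a}\frac{K_{sa}m_{sa}}{K_{sa}+(K_{sa}+m_{sa})x}.$$

Merge equal poles to write $f(x)=-1+\sum_{i=1}^I\alpha_i/(x+y_i)$, with $y_1>\dots>y_I>0$ and every $\alpha_i\ne0$. At most $S$ of the $\alpha_i$ are positive. So the sequence $-1,\alpha_1,\dots,\alpha_I$ has $V\le2S$ sign changes.

If $\alpha_i$ and $\alpha_{i+1}$ have the same sign, $f$ has a zero between their poles. If $\alpha_1<0$, it has a zero to the left of $-y_1$. This gives $I-V$ negative zeros. The numerator of $f$ has degree $I$, so $f$ has at most $V$ positive zeros, counted with multiplicity.

Suppose $\{x>0:f(x)>0\}$ has $J$ components. They are bounded, since $f(\infty)=-1$. Every endpoint other than $0$ is a zero, and a shared endpoint is a multiple zero. Hence $2J-1\le2S$, so $J\le S$. By Lemma 2, there are at most $S$ windows.

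*Exactly $S$ windows.* Take two outcomes, and let the context depend only on the demand's index, so that any count arrays can be realised. For a large integer $R\ge5$, put $n_s=R^{2s}$. Let row $s$ of $K$ be $(1,1)$, and let row $s$ of $m$ be $(n_s+3R^s,\ n_s-3R^s)$. With $y=\lambda n_s$, this row contributes to $\psi$ the term

$$\psi_s=\frac{18y}{(1+y)\big((1+y)^2-9y^2/n_s\big)},\qquad\text{so}\qquad\frac{18y}{(1+y)^3}\le\psi_s\le\frac{36y}{(1+y)^3}.$$

At $\lambda=1/(2n_s)$ we have $\psi\ge8/3$, so $H''>0$. This gives $S$ points that lie in windows. We show that the intervening values $\lambda=R^{-2s-1}$, for $1\le s<S$, give points in no window.

Let $\tau=\log\lambda$ and $\tau_s=\log R^{-2s-1}$. The upper bound on $\psi_s$ gives $\int_{\mathbb R}\psi\,d\tau\le18S$. For $|\tau-\tau_s|\le18S$, it also gives $\psi\le36Se^{18S}/R$, which is below 1 for large $R$. So $\int(\psi-1)\,d\tau\le0$ over every bounded interval with an endpoint at $\tau_s$.

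By (8), $H'$ is then no smaller to the left of the corresponding point, and no larger to its right. The tangent there lies above $H$, so the point is in no window. The $S$ points above therefore lie in distinct windows. ■

### E. Proofs of Proposition 4 and Corollary 2

Apply Lemma 2 with $h=T$. The function $c(u)=1/g(u)$ increases from $c_0$ to $\infty$ on $[k/N,1)$, and $T$ is increasing. So $H(c(u))=T(u)$ on this interval. Since

$$T'(u)=j\binom nj u^{j-1}(1-u)^{n-j},\qquad c'(u)=\frac{Nu-k}{u^{k+1}(1-u)^{r+1}},$$

we have $H'(c(u))=\kappa(u)$. With $z=Nu-k\in(0,r)$,

$$\frac{\kappa'(u)}{\kappa(u)}=\frac{j+k}{u}-\frac{n-j+r+1}{1-u}-\frac Nz=\frac{Q(z)}{Nzu(1-u)},$$

where $Q(z)=-(N+n)z^2+(Nj-nk-r)z-kr$.

Now $Q(0)\le0$ and $Q(r)=-Nr(n-j+r+1)<0$. The vertex of $Q$ lies below $r/2$, because $Nj-nk\le nr$. So $Q$ is positive somewhere in $(0,r)$ exactly when (6) fails, and it is then positive precisely on $(z_-,z_+)$. By Lemma 2, there is no window under (6). Otherwise there is exactly one, $(c(u_1),c(u_2))$, with $u_1\le u_-$ and $u_2\ge u_+$.

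If $k=0$, then $u_-=0$, so $u_1=0$. If $k\ge1$, then $\kappa(u)\to\infty$ as $u\downarrow k/N$. No chord from $c_0$ can then lie above $H$, so $u_1>k/N$. The tangency in Lemma 2 gives (7).

Conversely, a solution of (7) in the stated ranges defines a line through two points of the graph of $H$. On the strictly concave outer pieces, tangency puts this line strictly above $H$, except at those points. (For $k=0$, the left piece is the single point $c_0$.) The line then lies strictly above $H$ inside the strictly convex middle piece. So the two points are the endpoints of the window, which proves uniqueness. The optimal prior and its value follow from Lemma 2. ■

For Corollary 2, exchanging $k$ with $r$ and setting $j=n$ turns (6) into $k(n-1)\le2\sqrt{kr(N+n)}$. This is the stated condition.

For the asymptotic formula, let $M_n=\max_u g(u)(1-u)^n$. The maximum is attained at $x_n=k/(N+n)$, and $M_n\sim(k/(en))^k$. Fix $0<\delta<k/N$. For $0<u\le\delta$, we have $(1-u)^n\le M_nc(u)$ and $c(u)-c_0\ge c(u)(1-g(\delta)/\hat g)$. Hence, throughout $(0,1)$,

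$$(1-u)^n\le(1-\delta)^n+M_n\,\frac{c(u)-c_0}{1-g(\delta)/\hat g}.$$

Integrate against a feasible posterior. Letting $n\to\infty$ and then $\delta\to0$ gives $\limsup W_n/M_n\le1/\mu-c_0$.

For large $n$, put posterior mass $(1/\mu-c_0)g(x_n)<1$ at $x_n$, and the rest at $k/N$. This is feasible, and it gives $W_n\ge(1/\mu-c_0)M_n$. ■

### F. Proof of Proposition 5

The law of $2d-1$ trials determines, and is determined by, the first $2d-1$ moments of the mixing distribution (see, e.g., [3]). So the condition is sufficient, by Lemma 1.

For necessity, let $\pi$ be feasible with the same moments as $\nu$, so that $\pi_d=\nu_d$. If $\pi$ has at most $d$ support points, then $\pi=\nu_d$ and we are done. Otherwise $\nu_d$ has distinct nodes $x_1,\dots,x_d\in(0,1)$.

Repeated use of $\frac1{u(1-u)}=\frac1u+\frac1{1-u}$ writes $c=1/g$ as a non-negative combination of negative powers of $u$ and of $1-u$. Thus $c^{(2d)}\ge0$ on $(0,1)$. Let $P$ be the polynomial of degree at most $2d-1$ that matches $c$ and $c'$ at the nodes. For $u\in(0,1)$, the Hermite remainder formula [16] gives some $\xi\in(0,1)$ with

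$$c(u)-P(u)=\frac{c^{(2d)}(\xi)}{(2d)!}\prod_{i=1}^d(u-x_i)^2\ge0.$$

The inequality $c\ge P$ extends to the endpoints by taking limits. Therefore

$$\mathbb E_{\nu_d}[c]=\mathbb E_{\nu_d}[P]=\mathbb E_\pi[P]\le\mathbb E_\pi[c]\le1/\mu.$$

■
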